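# How Well Can a Matrix Be Conditioned for ℓ₁ Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times d$ matrix $A$ is *$\mu$-conditioned* if $\|x\|_1\ge\|Ax\|_1\ge\|x\|_1/\mu$ for all $x$. This paper asks whether column operations can always achieve $\mu=\sqrt d\,(\log d)^{O(1)}$, and shows that they cannot. For every large $d$ there is a matrix with at most $3d$ rows for which every change of variables leaves $\mu=\Omega(d^{25/48}/(\log d)^{1/16})$. Equivalently, a zonotope can be polynomially farther than $\sqrt d$ from the cube in Banach–Mazur distance. More generally, for $1\le p<2$ there is a $d$-dimensional subspace of $\ell_p^{3d}$ whose distance from $\ell_p^d$ exceeds that of Euclidean space by a power of $d$. The proof uses a Gaussian tensor product construction, a decoding argument, and a bound on the number of small singular values of a correlated Gaussian matrix.

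## 1 Introduction

Given an $n\times d$ matrix $A$ of rank $d$, the conditioning problem is to change variables so that $\|Ax\|_1$ is nearly $\|x\|_1$. More formally, and for any $\ell_p$ norm, let $\mu_p(A)$ be the least $\mu$ for which some invertible $d\times d$ matrix $\tau$ gives

$$\|x\|_p\ge\|A\tau x\|_p\ge\|x\|_p/\mu\qquad\text{for all }x.$$

This is the Banach–Mazur distance between $\ell_p^d$ and the column space of $A$. Clarkson [Cla05] based his algorithms for $\ell_1$ regression on this notion, and achieved $\mu=d\sqrt d$ for $p=1$ with the ellipsoid method. How small a value can be guaranteed, if time is no object?

The natural guess is $\sqrt d$, perhaps with logarithmic factors. The polytope $P(A)\equiv\{x\mid\|Ax\|_1\le1\}$ is a section of a cross-polytope. The sections that seem least like a cross-polytope are the nearly round ones [FLM77], and these have $\mu_1(A)=\Theta(\sqrt d)$. Also, $P(A)$ is always within $\sqrt d$ of an ellipsoid [Joh48]. It is even within $\sqrt d$ of a parallelepiped, up to a logarithmic factor [DMT81].

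The guess is false. We give matrices with $\mu_1(A)\ge d^{1/2+1/48-o(1)}$.

**Related work.** For an arbitrary $d$-dimensional normed space, the distance to $\ell_1^d$ is at most $d$, by Auerbach's lemma. Giannopoulos [Gia95] obtained $O(d^{5/6})$, and Friedland, Naor and Youssef [FNY26] recently obtained $O(d^{2/3})$. These bounds apply to $\mu_1(A)$.

In the other direction, Szarek [Sza90] found spaces at distance $\Omega(\sqrt d\log d)$. Tikhomirov [Tik19] reached the exponent $5/9$, and Friedland [Fri26] and Hmadi [Hma26] reached $5/8$. These examples are Gluskin's random polytopes [Glu81], which are *projections* of cross-polytopes, and they give no bound for sections. A random section of proportional dimension is nearly round. I know of no earlier lower bound for subspaces of $L_1$ beyond order $\sqrt d$, or for subspaces of $L_p$, $1<p<2$, beyond order $d^{1/p-1/2}$.

Related notions of conditioning appear in [DDH+09]. Woodruff and Yasuda [WY23] replace the basis by a spanning set of $O(d\log\log d)$ unit vectors, in which every unit vector of the column space has coefficients of Euclidean norm $O(1)$. In fact $O(d)$ vectors suffice [BMV23]. So the guess is correct when extra columns are allowed, and a counterexample must use the fact that there are only $d$.

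**Factorizations.** Our column space is the range of a square matrix $T$ of rank $d$, whose columns have small $\ell_p$ norm. A well-conditioned basis $v_1,\dots,v_d$ gives a factorization $T=\sum_iv_iw_i^T$ with $\sum_i\|v_i\|_p\|w_i\|_p$ small. In suitable coordinates the $v_i$ form a square matrix $V$, and the $w_i$ form $V^{-T}$. Whatever $V$ may be, every singular value of $V+V^{-T}$ is at least $2$.

**Sketches.** The matrix $T$ is built from a Gaussian matrix $G$. We show that for a cheap factorization, $V+V^{-T}$ is close to a matrix determined by $G$ and a short description, called a *sketch*. For each fixed sketch that matrix has many singular values below $1$, with probability high enough for a union bound. So there is no cheap factorization.

Discretization followed by a union bound is Gluskin's method. The use of small singular values is from [Sza90], and the splitting of vectors into sparse and flat parts is as in [Tik19, Fri26]. What is new here is a subspace of $\ell_p$ to which these ideas can be applied, and the simultaneous treatment of a basis and its dual. Lemma 3.2 is a Euclidean analog of robust testability for tensor product codes [BS06, KP22].

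**Detailed bounds.** Let $\gamma\equiv1/p-1/2$. Theorem 4.4 gives, for $1\le p<2$ and all large $d$, a matrix with $n\le3d$ and

$$\mu_p(A)\ge c\,d^{25\gamma/24}/(\ln d)^{\gamma/8},$$

where $c>0$ is an absolute constant. In comparison, the distance from the column space to $\ell_2^d$ is at most $d^\gamma$ [Lew78]. For $p=1$ the worst-case exponent now lies between $25/48$ and $2/3$. Its exact value is not determined here.

**Relation to regression.** Up to logarithms, the number of subgradient steps in [Cla05] is bounded by $\mu^2d/\epsilon^2$, and the sample size by $\mu d^2/\epsilon^2$. Our result limits how far these bounds can be lowered by better conditioning alone. It does not limit other methods, such as sampling by Lewis weights [CP15].

**Outline.** Section 2 defines $T$ and relates conditioning to its factorizations. Section 3 describes the sketches. Section 4 gives the probabilistic estimates and the lower bound, and Section 5 has some remarks.

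## 2 Conditioning and Factorization

Fix $1\le p<2$, so that $0<\gamma\le1/2$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $d$ exceeds a large absolute constant.

Norms and inner products of matrices are entrywise. Thus $\|\cdot\|_2$ is the Frobenius norm, which we also use for linear maps between Euclidean spaces. The spectral norm is $\|\cdot\|_{\rm op}$.

If $y$ has $N$ entries, and $y^\sharp$ keeps the $s$ largest in magnitude and sets the rest to zero, then

$$\|y\|_p\le N^\gamma\|y\|_2,\qquad\|y-y^\sharp\|_2\le(s+1)^{-\gamma}\|y\|_p.\tag{1}$$

The first is Hölder's inequality. The second holds because each discarded entry has magnitude at most $(s+1)^{-1/p}\|y\|_p$.

### 2.1 The construction

Let $m$ be an odd integer within $1$ of $(d/\ln^3d)^{1/8}$. Since $m$ and $2(m-1)$ are coprime, there is an integer $k$ within $m$ of $d/(33m)$ such that

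$$d=km+2D(m-1)\tag{2}$$

for an integer $D$. Put

$$M\equiv3m-2,\qquad n\equiv2DM,\qquad\lambda\equiv(D/M)^\gamma,\qquad L\equiv M^{2\gamma/3}.$$

As $d\to\infty$ we have $km/d\to1/33$, $k/D\to1/16$, and $n/d\to32/11$. Therefore

$$2d\le n\le3d,\qquad D=\Theta(M^7\ln^3d),\qquad\lambda\ge1,\qquad1\le L^3\le M.\tag{3}$$

Let $G$ be a $k\times D$ matrix with independent $N(0,1/D)$ entries. Let $R\equiv G^TG$, and let $\Pi$ be the orthogonal projection onto the range of $G^T$. We need the usual restricted isometry properties.

**Lemma 2.1** *There is an absolute constant $\delta\in(0,1/2)$ such that the following hold.*

*(a) There are mutually orthogonal projections $P_0,P_1,P_2$ on $\mathbb R^M$, of ranks $m,m-1,m-1$, with $\|uP_j\|_2^2\ge\|u\|_2^2/4$ for each $j$ and each row vector $u$ having at most $2\delta M$ nonzero entries.*

*(b) With probability $1-o(1)$, the $k$ singular values of $G$ lie in $[1/2,2]$, and $\|\Pi u\|_2^2\le\|u\|_2^2/8$ for each $u$ having at most $2\delta D$ nonzero entries.*

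**Proof:** This is the argument of [BDDW08]. Let $P$ be a uniformly random orthogonal projection of rank $\theta N$ on $\mathbb R^N$. For a fixed unit vector $u$, concentration on the sphere gives $|\|Pu\|_2^2-\theta|\le1/40$, except with probability $2e^{-cN}$.

Apply this to a $1/4$-net of the unit sphere of each coordinate subspace of dimension $s=\lfloor2\delta N\rfloor$. These nets need at most $\binom Ns9^s\le e^{cN/2}$ points in all, when $\delta$ is small. So with probability $1-o(1)$ the deviation is at most $1/20$ for all unit vectors with at most $s$ nonzero entries.

For (a), use a random orthogonal decomposition, with $\theta\to1/3$. For (b), $\theta\to1/16$. Finally, the singular values of $G$ lie within $\sqrt{k/D}+o(1)$ of $1$, with probability $1-o(1)$ [DS01]. ■

Fix projections as in (a), independently of $G$. Note that $P_0+P_1+P_2=I$. For the rest of Sections 2 and 3, assume that $G$ satisfies (b).

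Identify $\mathbb R^n$ with the pairs $(U,X)$ of $D\times M$ matrices, and define the $n\times n$ matrix $T$ by

$$T(U,X)\equiv(\lambda XP_2,\ \lambda UP_1+RX).\tag{4}$$

Its transpose is given by the same formula with $P_1$ and $P_2$ exchanged.

Write a vector $v=T(U,X)$ in the range of $T$ as $v=(\lambda Z,Y)$, and put $\xi\equiv GXP_0$. Then

$$Z=ZP_2,\qquad YP_2=RZ,\qquad YP_0=G^T\xi.\tag{5}$$

Since $G^T$ is injective, $\xi$ is a linear function of $v$. In the same way, a vector $w=(\lambda Z',Y')$ in the range of $T^T$ determines $\xi'=\xi'P_0$ with

$$Z'=Z'P_1,\qquad Y'P_1=RZ',\qquad Y'P_0=G^T\xi'.\tag{6}$$

**Lemma 2.2** *The matrix $T$ has rank $d$, and each of its columns has $\ell_p$ norm at most $5D^\gamma$.*

**Proof:** By (5), a vector $v$ in the range is determined by $Z$, $YP_1$, and $\xi$. These can be prescribed independently, using $XP_2$, $UP_1$, and $XP_0$. They range over spaces of dimensions $D(m-1)$, $D(m-1)$, and $km$, so the rank is $d$ by (2).

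Now let $E$ be a $D\times M$ matrix with a single nonzero entry, equal to $1$. Then $EP_j$ is supported on one row and has Euclidean norm at most $1$. Also $RE$ is supported on one column and has Euclidean norm at most $4$. By (1), $\|\lambda EP_j\|_p\le D^\gamma$ and $\|RE\|_p\le4D^\gamma$. ■

### 2.2 Factorizations

By a *factorization* we mean an expression $T=\sum_{i=1}^dv_iw_i^T$ with exactly $d$ terms. The $v_i$ then form a basis of the range of $T$, and the $w_i$ form a basis of the range of $T^T$. The *cost* of the factorization is $\sum_i\|v_i\|_p\|w_i\|_p$.

**Lemma 2.3** *Suppose $v_1,\dots,v_d$ is a basis of the range of $T$, with $\|v_i\|_p\le1$ for all $i$ and $\|x\|_p\le\mu\|\sum_ix_iv_i\|_p$ for all $x$. Then $T$ has a factorization of cost at most $15\mu dD^\gamma$.*

**Proof:** Expanding each column of $T$ in the basis gives $T=\sum_iv_iw_i^T$. By Lemma 2.2, $\sum_i\|w_i\|_p^p\le n(5\mu D^\gamma)^p$. So the cost is at most

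$$\sum_i\|w_i\|_p\le d^{1-1/p}n^{1/p}\cdot5\mu D^\gamma\le15\mu dD^\gamma.\qquad■$$

Given a factorization, write $v_i=(\lambda Z_i,Y_i)$ and $w_i=(\lambda Z_i',Y_i')$, with $\xi_i$ and $\xi_i'$ as above. Define three linear maps on $\mathbb R^d$:

$$\begin{aligned}
\Lambda_0(x)&\equiv\sum_ix_i(\xi_i+\xi_i'),\\
\Lambda_1(x)&\equiv\lambda^{-1/2}\sum_ix_i(\lambda Z_i'+Y_i)P_1,\\
\Lambda_2(x)&\equiv\lambda^{-1/2}\sum_ix_i(\lambda Z_i+Y_i')P_2.
\end{aligned}\tag{7}$$

Together they form the matrix called $V+V^{-T}$ in the introduction.

**Lemma 2.4** *For every factorization and every $d$-vector $x$,*

$$4\|x\|_2^2\le\|\Lambda_0(x)\|_2^2+\|\Lambda_1(x)\|_2^2+\|\Lambda_2(x)\|_2^2.$$

**Proof:** Let $v\equiv\sum_ix_iv_i=(\lambda Z,Y)$ and $w\equiv\sum_ix_iw_i=(\lambda Z',Y')$. Choose $(U,X)$ with $T(U,X)=v$. The $v_i$ are independent, so $x_i=\langle w_i,(U,X)\rangle$. Splitting $Y'$ by the three projections and using (6), we have

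$$\begin{aligned}
\|x\|_2^2=\langle w,(U,X)\rangle
&=\lambda\langle Z',U\rangle+\langle RZ',X\rangle+\langle Y'P_2,X\rangle+\langle G^T\xi',X\rangle\\
&=\langle Z',YP_1\rangle+\langle Y'P_2,Z\rangle+\langle\xi',\xi\rangle.
\end{aligned}$$

Apply $4\langle a,b\rangle\le\|a+b\|_2^2$ to the three pairs $(\lambda^{1/2}Z',\lambda^{-1/2}YP_1)$, $(\lambda^{1/2}Z,\lambda^{-1/2}Y'P_2)$, and $(\xi',\xi)$. ■

## 3 Sketching a Factorization

By (1), the largest entries of $v_i$ and $w_i$ give approximations to $\Lambda_1$ and $\Lambda_2$. For $\Lambda_0$ we need an approximation that is explicitly linear in $G$.

### 3.1 Vectors of small norm

The two lemmas here concern a vector $v=(\lambda Z,Y)$ in the range of $T$. By symmetry they also hold for the range of $T^T$, with $P_1$ in place of $P_2$.

**Lemma 3.1** $\|Z\|_2\le CD^{-\gamma}\|v\|_p$.

**Proof:** Let $z=zP_2$ be a row of $Z$, and let $z^\sharp$ keep its $\lfloor2\delta M\rfloor$ largest entries. Lemma 2.1(a), applied to $P_0$ and $P_1$, gives $\|z^\sharp P_2\|_2^2\le\|z^\sharp\|_2^2/2$. Therefore

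$$\|z^\sharp\|_2^2=\langle z,z^\sharp P_2\rangle\le\|z\|_2\|z^\sharp\|_2/\sqrt2,$$

and so $\|z\|_2\le\sqrt2\|z-z^\sharp\|_2\le CM^{-\gamma}\|z\|_p$, by (1). Summing squares over the rows, and using $p\le2$,

$$\|Z\|_2\le CM^{-\gamma}\|Z\|_p\le CM^{-\gamma}\lambda^{-1}\|v\|_p=CD^{-\gamma}\|v\|_p.\qquad■$$

Let $S\subset\{1,\dots,M\}$ have at most $\delta M$ elements. By Lemma 2.1(a), we can fix an $M\times M$ matrix $K_S$ with $\|K_S\|_{\rm op}\le2$, such that $uP_2K_S=u$ for every row vector $u$ supported on $S$. Define $K_S'$ in the same way from $P_1$. These matrices do not depend on $G$.

The next lemma shows that $\xi$ can be approximately recovered from $Z$ and one such set. The error is smaller than the bound of Lemma 3.1 by a factor of $M^\gamma$.

**Lemma 3.2** *There is a set $S$ with $|S|\le\delta M$ and*

$$\|\xi-GZK_SP_0\|_2\le C(DM)^{-\gamma}\|v\|_p.$$

**Proof:** Let $Y^\sharp$ keep the $\lfloor\delta^2DM\rfloor$ largest entries of $Y$. By (1),

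$$r\equiv\|Y-Y^\sharp\|_2\le\delta^{-1}(DM)^{-\gamma}\|v\|_p.$$

Let $S$ index the columns of $Y^\sharp$ with more than $\delta D$ nonzero entries. Let $J$ index its rows with more than $\delta M$ nonzero entries. Then $|S|\le\delta M$ and $|J|\le\delta D$. Let $Y^\circ$ be $Y^\sharp$ with these rows and columns set to zero. We first show that $Y^\circ$ is small.

Let $Q_J$ be the orthogonal projection of $\mathbb R^D$ whose kernel is the range of $G^T$ plus the vectors supported on $J$. Let $Q_S$ be the orthogonal projection of $\mathbb R^M$ whose kernel is $\ker P_2$ plus the vectors supported on $S$. We have $Q_S=P_2Q_S$, so by (5),

$$Q_JYQ_S=Q_JRZQ_S=0.$$

Also $Q_JY^\sharp Q_S=Q_JY^\circ Q_S$. Hence $\|Q_JY^\circ Q_S\|_2\le r$.

A column $u$ of $Y^\circ$ has at most $\delta D$ nonzero entries, none of them in $J$. By Lemma 2.1(b), with $z$ ranging over the vectors supported on $J$,

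$$\|Q_Ju\|_2^2=\min_z\|(I-\Pi)(u+z)\|_2^2\ge\tfrac78\|u\|_2^2.$$

Similarly, by Lemma 2.1(a), a row $u$ of $Y^\circ$ has

$$\|uQ_S\|_2^2=\min_z\|(u+z)P_2\|_2^2\ge\tfrac14\|u\|_2^2,$$

with $z$ now supported on $S$. It follows that

$$r^2\ge\|Y^\circ Q_S\|_2^2-\|(I-Q_J)Y^\circ Q_S\|_2^2\ge\left(\tfrac14-\tfrac18\right)\|Y^\circ\|_2^2.$$

So the part of $Y$ outside both the rows $J$ and the columns $S$ has norm at most $(1+\sqrt8)r\le4r$.

Now consider

$$\Delta\equiv Y(I-P_2K_S)P_0=G^T(\xi-GZK_SP_0),$$

where the equality uses (5). The matrix $I-P_2K_S$ has spectral norm at most $3$, and it annihilates row vectors supported on $S$. So the part of $\Delta$ outside the rows $J$ has norm at most $12r$.

Each column $z$ of $\Delta$ is in the range of $G^T$. Its restriction $z_J$ to $J$ therefore satisfies $\|z_J\|_2^2=\langle z,\Pi z_J\rangle\le\|z\|_2\|z_J\|_2/\sqrt8$, that is, $\|z_J\|_2^2\le\|z\|_2^2/8$. Thus $\|\Delta\|_2\le12r\sqrt{8/7}\le13r$. The singular values of $G$ are at least $1/2$, so $\|\xi-GZK_SP_0\|_2\le26r$. ■

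### 3.2 Sketches

Let $h\equiv\lceil D^{1/2}M^{3/2}\rceil$. This value is chosen so that

$$\lambda^{-1/2}h^{-\gamma}\le(DM)^{-\gamma}.\tag{8}$$

A *sketch* consists of the following data, for each $i=1,\dots,d$:

- two $n$-vectors $\tilde v_i=(\lambda\tilde Z_i,\tilde Y_i)$ and $\tilde w_i=(\lambda\tilde Z_i',\tilde Y_i')$, each with at most $h$ nonzero entries, all of them multiples of $d^{-2}$ in $[-2d,2d]$;
- two subsets $S_i,S_i'$ of $\{1,\dots,M\}$, each of size at most $\delta M$.

The set of sketches does not depend on $G$. By (3), its size is at most

$$\left((5d^3n)^{2h}4^M\right)^d=\exp(O(dh\ln d))=\exp\left(O(DM^6\ln^{5/2}d)\right).\tag{9}$$

A sketch determines maps $\tilde\Lambda_1$ and $\tilde\Lambda_2$, by putting tildes on the matrices in (7). It also determines the map

$$F(x)\equiv\sum_ix_i\left(\tilde Z_iK_{S_i}+\tilde Z_i'K'_{S_i'}\right)P_0.$$

None of these three maps depends on $G$. Write $GF$ for the map $x\mapsto GF(x)$.

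Call a factorization *balanced* if $\|v_i\|_p=\|w_i\|_p$ for all $i$. Any factorization can be balanced by rescaling, with no change in cost.

**Lemma 3.3** *Let $0<\eta\le1$. For every balanced factorization of cost at most $\eta dD^{2\gamma}L^2$, there is a sketch with $\|F\|_2^2\le C\eta dL^2$ and*

$$\|\Lambda_0-GF\|_2^2+\|\Lambda_1-\tilde\Lambda_1\|_2^2+\|\Lambda_2-\tilde\Lambda_2\|_2^2\le C\eta d/L+C/d^2.$$

**Proof:** Let $a_i\equiv\|v_i\|_p=\|w_i\|_p$. Then $\sum_ia_i^2\le\eta dD^{2\gamma}L^2\le dDM$, and so $a_i\le2d$.

Obtain $\tilde v_i$ by keeping the $h$ largest entries of $v_i$ and rounding them toward zero, to multiples of $d^{-2}$. Obtain $\tilde w_i$ likewise. Take $S_i$ and $S_i'$ from Lemma 3.2, applied to $v_i$ and $w_i$.

We have $\|\tilde Z_i\|_2\le\|Z_i\|_2$ and $\|\tilde Z_i'\|_2\le\|Z_i'\|_2$. So by Lemma 3.1,

$$\|F\|_2^2\le CD^{-2\gamma}\sum_ia_i^2\le C\eta dL^2.$$

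By (1) and (8), both $\lambda^{-1/2}\|v_i-\tilde v_i\|_2$ and $\lambda^{-1/2}\|w_i-\tilde w_i\|_2$ are at most

$$r_i\equiv(DM)^{-\gamma}a_i+2d^{-3/2}.$$

Thus $\Lambda_1-\tilde\Lambda_1$ and $\Lambda_2-\tilde\Lambda_2$ each map the $i$'th unit vector to a matrix of norm at most $2r_i$.

Since $\lambda\ge1$, we also have $\|Z_i-\tilde Z_i\|_2\le r_i$ and $\|Z_i'-\tilde Z_i'\|_2\le r_i$. With Lemma 3.2 and $\|G\|_{\rm op}\le2$, this shows that $\Lambda_0-GF$ maps the $i$'th unit vector to a matrix of norm at most $Cr_i$. Finally, since $M^{2\gamma}=L^3$,

$$\sum_ir_i^2\le2\eta dL^2M^{-2\gamma}+8/d^2=2\eta d/L+8/d^2.\qquad■$$

## 4 The Lower Bound

We first count small singular values for a fixed sketch, and then take a union bound.

### 4.1 Tail Estimates

Consider an $N\times N$ matrix with independent, identically distributed, centered Gaussian entries, scaled so that its typical singular value is $L$. It has about $N/L$ singular values below $1$. We need this as a lower bound when the entries are correlated and have unequal variances.

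The proof derives an approximate matrix Dyson equation, by the method of Haagerup and Thorbjørnsen [HT05] (see also [BBvH23]). It then uses a norm bound familiar from the stability theory of that equation [AEK19]. For independent entries, the behavior of the limiting density at zero is studied in [KR21].

We use three standard facts about a standard Gaussian vector $g$ and a $\nu$-Lipschitz function $\phi$ [BLM13]. First, $E[g_\alpha\phi(g)]=E[\partial_\alpha\phi(g)]$. Second, $\operatorname{Var}\phi(g)\le\nu^2$. Third, $\operatorname{Prob}\{\phi(g)\le E\phi(g)-t\}\le\exp(-t^2/(2\nu^2))$ for $t\ge0$.

**Theorem 4.1** *Let $\Gamma=\sum_\alpha g_\alpha\Gamma_\alpha$, where the $g_\alpha$ are independent standard Gaussians and the $\Gamma_\alpha$ are fixed real $N\times N$ matrices. Suppose $L\ge1$ and $\nu>0$ satisfy*

$$\Big\|\sum_\alpha z_\alpha\Gamma_\alpha\Big\|_2\le\nu\|z\|_2\ \text{ for all }z,\qquad\sum_\alpha\|\Gamma_\alpha\|_2^2\le L^2N,\qquad\nu^2L^2\sqrt N\le10^{-7}.$$

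*Then with probability at least $1-\exp(-cN/(L\nu^2))$, at least $cN/L$ singular values of $\Gamma$ are less than $1$.*

**Proof:** Let $s_1,\dots,s_N$ be the singular values of $\Gamma$, and for $t\ge1/8$ let

$$f(t)\equiv\frac1NE\sum_j\frac t{t^2+s_j^2}.$$

We will show that $f$ is almost nonincreasing.

*An approximate equation.* Consider the skew-symmetric matrix

$$H\equiv\begin{pmatrix}0&\Gamma\\-\Gamma^T&0\end{pmatrix}=\sum_\alpha g_\alpha H_\alpha,$$

and let $\mathcal S(X)\equiv\sum_\alpha H_\alpha XH_\alpha^T$. Put $Q\equiv(tI+H)^{-1}$, so that $\|Q\|_{\rm op}\le1/t$. Since $H$ and $-H$ have the same distribution,

$$W_t\equiv EQ=E\,t(t^2I+H^TH)^{-1}.\tag{10}$$

This matrix is symmetric positive definite, with trace $2Nf(t)$. Let $B_t\equiv tI+\mathcal S(W_t)$.

We have $\partial_\alpha Q=-QH_\alpha Q$, so integration by parts gives $E[HQ]=E[\mathcal S(Q)Q]$. Since $I=tQ+HQ$,

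$$I-B_tW_t=E[\mathcal S(Q-W_t)Q].$$

For fixed $X$, the function $\langle X,Q\rangle$ of $g$ has Lipschitz constant at most $\sqrt2\,\nu t^{-2}\|X\|_2$. Each entry of $\mathcal S(Q)$ is such a function. Summing their variances,

$$E\|\mathcal S(Q-W_t)\|_2^2\le\frac{2\nu^2}{t^4}\Big\|\sum_\alpha H_\alpha\otimes H_\alpha\Big\|_2^2=\frac{2\nu^2}{t^4}\sum_{\alpha,\beta}\langle H_\alpha,H_\beta\rangle^2\le\frac{8\nu^4L^2N}{t^4}.$$

The last step holds because the Gram matrix of the $H_\alpha$ has spectral norm at most $2\nu^2$ and trace at most $2L^2N$. Therefore

$$\|I-B_tW_t\|_{\rm op}\le\sqrt8\,\nu^2L\sqrt N/t^3\le\epsilon\equiv1/(5000L).$$

The symmetric matrix $W_t^{1/2}B_tW_t^{1/2}$ is similar to $B_tW_t$, so its eigenvalues are within $\epsilon$ of $1$. In the semidefinite order, then,

$$(1-\epsilon)W_t^{-1}\preceq B_t\preceq(1+\epsilon)W_t^{-1},\qquad W_t^{1/2}\mathcal S(W_t)W_t^{1/2}\preceq(1+\epsilon)I.\tag{11}$$

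*Monotonicity.* Let $t'\ge2t$. Write $W,B$ for $W_t,B_t$, and $W',B'$ for $W_{t'},B_{t'}$. Put

$$\Delta\equiv W-W',\qquad X\equiv W^{-1/2}\Delta W'^{-1/2},\qquad q\equiv\|X\|_2^2.$$

By (10), $(t/t')W'\preceq W\preceq(t'/t)W'$. Expanding $q$, we find

$$q+4N=\operatorname{tr}(WW'^{-1})+\operatorname{tr}(W'W^{-1})\le4Nt'/t.\tag{12}$$

Since $B'-B=(t'-t)I-\mathcal S(\Delta)$,

$$(t'-t)\operatorname{tr}\Delta=\operatorname{tr}(\Delta(B'-B))+\operatorname{tr}(\Delta\mathcal S(\Delta)).\tag{13}$$

By (11), the first term on the right is at least $(1-\epsilon)(q+4N)-(1+\epsilon)4N$.

For the second term, let $C_\alpha\equiv W^{1/2}H_\alpha W^{1/2}$ and $C_\alpha'\equiv W'^{1/2}H_\alpha W'^{1/2}$. These are skew-symmetric. By (11), both $\sum_\alpha C_\alpha^TC_\alpha$ and $\sum_\alpha C_\alpha'C_\alpha'^T$ are at most $(1+\epsilon)I$. Writing $\Delta=W^{1/2}XW'^{1/2}=W'^{1/2}X^TW^{1/2}$ and using the Cauchy–Schwarz inequality,

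$$|\operatorname{tr}(\Delta\mathcal S(\Delta))|=\Big|\sum_\alpha\langle XC_\alpha',C_\alpha X\rangle\Big|\le(1+\epsilon)q.$$

So the right side of (13) is at least $-2\epsilon(q+4N)$. With (12) and $t'\le2(t'-t)$, this gives

$$f(t)\ge f(t')-8\epsilon/t.\tag{14}$$

*Counting.* Jensen's inequality gives $f(2L)\ge2L/(4L^2+L^2)=2/(5L)$. Two uses of (14) now give

$$f(1)\ge\frac1{3L},\qquad f(1/8)-\frac{f(1)}2\ge\frac{f(1)}2-64\epsilon\ge\frac1{8L}.$$

For all $s\ge0$,

$$\frac{1/8}{1/64+s^2}-\frac1{2(1+s^2)}\le50\max\{1-s,0\}^2,$$

since the left side is at most $8$, and is negative for $s\ge3/5$. Hence $\phi\equiv(\sum_j\max\{1-s_j,0\}^2)^{1/2}$ has $E\phi^2\ge N/(400L)$.

The ordered vector of singular values is $1$-Lipschitz in the Frobenius norm, so $\phi$ is a $\nu$-Lipschitz function of $g$. It follows that $(E\phi)^2\ge E\phi^2-\nu^2\ge N/(1600L)$. By the tail bound, $\phi^2\ge N/(6400L)$, except with probability $\exp(-N/(12800L\nu^2))$. The number of $s_j$ below $1$ is at least $\phi^2$. ■

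A sketch may put much of its weight on a few columns of $G$, which would make $\nu$ too large. The next lemma handles this by conditioning. It uses the parameters of Section 2, with $G$ again an unconditioned Gaussian matrix.

**Lemma 4.2** *Let $F$ be a fixed linear map from a Euclidean space of dimension $km$ to the $D\times m$ matrices, with $\|F\|_2^2\le L^2km$. With probability at least $1-\exp(-ckD/L^3)$, there is a subspace of dimension at least $ckm/L$ on which $\|GF(x)\|_2\le\|x\|_2$.*

**Proof:** Let $\Sigma\equiv\sum_lF(e_l)F(e_l)^T$, where the $e_l$ form an orthonormal basis. This $D\times D$ matrix does not depend on the basis, and its trace is at most $L^2km$. Let $j\equiv\lfloor k/2\rfloor$, and let $P$ project onto the span of the top $j$ eigenvectors of $\Sigma$. Then

$$(I-P)\Sigma(I-P)\preceq2L^2mI.$$

Condition on $GP$, which is independent of $G(I-P)$ and has rank at most $j$. Rotate $\mathbb R^k$, by a rotation depending only on $GP$, so that the last $k-j$ rows of $GP$ vanish. Let $G_1$ consist of the first $j$ rows of the rotated $G$, and $G_2$ of the others. Condition on $G_1$ as well. Then $G_2$ is distributed as $D^{-1/2}g(I-P)$, where $g$ is a $(k-j)\times D$ standard Gaussian matrix.

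The equation $G_1F(x)=0$ imposes $jm$ linear conditions. So we can choose a subspace of solutions of dimension $N\equiv(k-j)m$. On this subspace $\|GF(x)\|_2=\|G_2F(x)\|_2$, and $G_2F$ is distributed as the square Gaussian matrix

$$\Gamma:x\mapsto D^{-1/2}g(I-P)F(x).$$

For every value of $g$,

$$\|\Gamma\|_2^2\le D^{-1}\operatorname{tr}\left(g(I-P)\Sigma(I-P)g^T\right)\le(2L^2m/D)\|g\|_2^2,$$

so we may take $\nu^2=2L^2m/D$. The first of these inequalities also gives $E\|\Gamma\|_2^2\le(k-j)L^2km/D\le L^2N$. By (3),

$$\nu^2L^2\sqrt N\le2L^4m^{3/2}/\sqrt D=O(M^{-2/3}).$$

Thus Theorem 4.1 applies. Since $N\ge km/2$ and $N/(L\nu^2)\ge kD/(4L^3)$, the claim holds conditionally, and so unconditionally. ■

### 4.2 Every Basis Is Badly Conditioned

**Theorem 4.3** *There is an absolute constant $\eta>0$ such that, with probability $1-o(1)$, the matrix $G$ satisfies Lemma 2.1(b) and every factorization of $T$ has cost greater than $\eta dD^{2\gamma}L^2$.*

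**Proof:** Call a sketch *admissible* if $\|F\|_2^2\le L^2km$, and fix an admissible sketch. Each of $\tilde\Lambda_1$ and $\tilde\Lambda_2$ takes values in a space of dimension $D(m-1)$. By (2), both vanish on some subspace of dimension $km$, which can be chosen independently of $G$.

Restrict $F$ to this subspace. The rows of each $F(x)$ lie in the range of $P_0$, which we identify with $\mathbb R^m$. By Lemma 4.2, there is a subspace $\mathcal X\subset\mathbb R^d$ of dimension at least $cd/L$ such that

$$\tilde\Lambda_1(x)=0,\qquad\tilde\Lambda_2(x)=0,\qquad\|GF(x)\|_2\le\|x\|_2\qquad\text{for }x\in\mathcal X.\tag{15}$$

By (3), the probability of failure is at most

$$\exp(-ckD/L^3)\le\exp(-cDM^6\ln^3d).$$

Comparing with (9), we see that with probability $1-o(1)$ every admissible sketch has such a subspace, and Lemma 2.1(b) holds. Fix such a $G$.

Suppose some factorization has cost at most $\eta dD^{2\gamma}L^2$. Balance it, and take the sketch given by Lemma 3.3. Since $km\ge d/34$, this sketch is admissible if $\eta$ is small enough. For $x$ in its subspace $\mathcal X$, Lemma 2.4 and (15) give

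$$4\|x\|_2^2\le2\|x\|_2^2+2\|(\Lambda_0-GF)(x)\|_2^2+\|(\Lambda_1-\tilde\Lambda_1)(x)\|_2^2+\|(\Lambda_2-\tilde\Lambda_2)(x)\|_2^2.$$

Sum this over an orthonormal basis of $\mathcal X$. By Lemma 3.3,

$$cd/L\le\dim\mathcal X\le C\eta d/L+C/d^2.$$

This is a contradiction when $\eta$ is a small enough absolute constant and $d$ is large. ■

**Theorem 4.4** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $1\le p<2$, $\gamma=1/p-1/2$, and $d\ge d_0$. Then there is an $n\times d$ matrix $A$ of rank $d$, with $n\le3d$, such that*

$$\mu_p(A)\ge c\,d^{25\gamma/24}/(\ln d)^{\gamma/8}.$$

*The same lower bound holds for any $\mu$ such that, for some $\tau$, the columns of $A\tau$ have $\ell_p$ norm at most $1$ and $\|A\tau x\|_p\ge\|x\|_p/\mu$ for all $x$.*

**Proof:** Take $G$ as in Theorem 4.3, and let the columns of $A$ be any basis of the range of $T$. It is enough to prove the second statement. For such a $\mu$, Lemma 2.3 and Theorem 4.3 give $15\mu dD^\gamma\ge\eta dD^{2\gamma}L^2$. That is,

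$$\mu\ge\frac\eta{15}D^\gamma M^{4\gamma/3}=\frac\eta{15}(DM)^\gamma M^{\gamma/3}.$$

The theorem follows, since $DM\ge d$ and $M\ge(d/\ln^3d)^{1/8}$. ■

**Corollary 4.5** *Let $d\ge d_0$.*

*(a) There is a zonotope $\mathcal Z\subset\mathbb R^d$, the sum of at most $3d$ segments centered at the origin, such that any centered parallelepiped $\mathcal P$ with $\mathcal P\subset\mathcal Z\subset t\mathcal P$ has $t\ge c\,d^{25/48}/(\ln d)^{1/16}$.*

*(b) For $1\le p<2$ there is a $d$-dimensional subspace of $\ell_p^{3d}$ in which every basis of unit vectors $v_i$ has, for some $x\ne0$,*

$$\|x\|_2\ge c\,\frac{d^{\gamma/24}}{(\ln d)^{\gamma/8}}\Big\|\sum_ix_iv_i\Big\|_p.$$

**Proof:** For (a), take $p=1$ and $\mathcal Z=A^T[-1,1]^n$. The polar of $\mathcal Z$ is $P(A)$, and the polar of $\mathcal P$ is a linear image of the $\ell_1$ ball. So $t\ge\mu_1(A)$. For (b), combine the second statement of Theorem 4.4 with $\|x\|_p\le d^\gamma\|x\|_2$. ■

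Part (b) shows that for each $p<2$, the spanning sets of unit vectors used in [WY23] cannot be replaced by bases without a polynomial loss.

## 5 Concluding Remarks

For $p=1$ we now have

$$d^{25/48-o(1)}\le\sup_A\mu_1(A)\le O(d^{2/3}),$$

where the upper bound is from [FNY26]. The exponent $25/48$ is unlikely to be sharp. Our gain over $\sqrt d$ is $M^{1/6}$, and the union bound over sketches is what holds $M$ down to about $d^{1/8}$. Shorter sketches would improve it. It remains open whether the worst subspace of $L_1$ is polynomially closer to $\ell_1^d$ than the worst normed space.

The matrix $T$ is easy to sample, but the proof gives no efficient way to certify that a given sample is badly conditioned. An explicit example would be of interest.
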